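# The Minimax Time to Detect a Strategic Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer of a repeated game may want to raise an alarm as soon as play is seen not to be an equilibrium. For $n$ players with $K$ actions each and false-alarm probability $\alpha$, Gauthier, Bach and Jordan (2026) detect a profitable deviation of unknown size $\eta$ in expected time at most $12\log(6nK/(\alpha\eta))/\eta^2$. We find the optimal worst-case time, including its leading constant, for all $\eta$ bounded away from one. For small $\eta$ and $\alpha$ it is asymptotic to
$$\frac{\big(\sqrt{\ell}+\sqrt{\ell+\log K}\big)^2}{2\eta^2},\qquad \ell=\log\frac n\alpha+\log\log\frac e\eta .$$
The answer is the same for Nash, coarse correlated and (with pairwise deviations) correlated equilibria. The optimal monitor bets on a power mean of a player's exponentiated regrets. Testing the deviations separately is slower by a factor of up to four for small $\eta$, and by an unbounded factor as $\eta\to1$. We also extend equilibrium monitoring to discounted stochastic games with unknown policies, with or without counterfactual payoffs, and prove a worst-case lower bound of matching order.

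## 1 Introduction

Equilibrium is the usual description of strategic agents whose interaction has settled: nobody can gain by changing strategy alone. Whether a given system fits this description is an empirical question. Babichenko, Barman and Peretz (2017) showed that, for Nash and coarse correlated equilibria, it can be answered from a fixed sample of size logarithmic in the numbers of players and actions. A running system calls for a monitor that can be consulted after every round and does not need the size of the violation in advance.

Gauthier, Bach and Jordan (2026), henceforth GBJ, built such a monitor. It bets separately on each of the $m$ pairs consisting of a player and an alternative action, and combines the bets by a union bound. Their main result (Theorems 2.6 and 2.7) is that a false alarm has probability at most $\alpha$, while a deviation with expected gain $\eta$ is detected at a time $\tau$ satisfying
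$$\mathbb E\tau\le \frac{12\log\big(6m/(\alpha\eta)\big)}{\eta^2}.\tag{1}$$
Testing a single deviation is a bounded-mean problem, which is now well understood. Inserting the optimal test of Orabona (2026) into the union bound improves (1) to $(2+o(1))L/\eta^2$, where $L=\log(m/\alpha)+\log\log(e/\eta)$.

This is still not optimal, because all the regrets of one player share that player's realized payoff. A regret can be large by accident in two ways. Some alternative action may have been lucky, which has $m$ chances to happen. Or the player may have been unlucky, which has only $n$ chances. A union bound charges $m$ for both.

We construct a test supermartingale that charges the two separately, and bound its detection time in finite samples (Theorem 2.3). We then prove a matching lower bound for all monitors, including those tailored to the game and to independent play (Theorem 2.4). The bounds agree to first order, uniformly in the numbers of players and actions, the level, and gaps bounded away from one. The only difference is a factor $1-\alpha$, which comes from the option of raising a random alarm. For small gaps the optimal multiple of $L/\eta^2$ moves between $2$ and $1/2$ with the shape of the game.

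We also treat stochastic games. There GBJ test compliance with a known policy, and they leave open how to monitor equilibrium without knowing the policy or the counterfactual payoffs. We give a monitor that needs neither (Theorems 3.1 and 3.2), and show that its dependence on the state space, the horizon and the gap is optimal in the worst case (Theorem 3.3).

## 2 Monitoring Repeated Normal-Form Games

**Notation and setup.** Player $i\in[n]$ has a set $A_i$ of $K_i$ actions and a payoff function $u_i$ with values in $[0,1]$. Put $m=\sum_iK_i\ge2$. The profiles $\mathbf a_1,\mathbf a_2,\dots$ are i.i.d. with unknown law $\pi$. As in GBJ, our monitor observes the regrets
$$R_{i,t}(a)=\sum_{s\le t}\big[u_i(a,a_{-i,s})-u_i(\mathbf a_s)\big].$$
The *gap* of player $i$ is $\max_a\mathbb E R_{i,1}(a)$, and the gap of $\pi$ is the largest of these. We write $\mathrm{kl}(q,p)$ for the Kullback–Leibler divergence between Bernoulli laws.

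**The testing problem.** A coarse correlated equilibrium is a law with nonpositive gap. A Nash equilibrium is a product law with nonpositive gap. A *level-$\alpha$ monitor*, for $\alpha\in(0,1)$, is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ at every Nash equilibrium. Set
$$L(\eta)=\log(m/\alpha)+\log\log(e/\eta).$$

**The optimal time.** For $0<\eta<1$ and $0<\ell\le L$, let $T^*(\eta;\ell,L)$ be the supremum of all $T>0$ for which some $0\le q_0\le p\le q_1\le1$ satisfy
$$q_1-q_0\ge\eta,\qquad T\,\mathrm{kl}(q_0,p)\le\ell,\qquad T\,\mathrm{kl}(q_1,p)\le L.\tag{2}$$
Here $p$ plays the role of the equilibrium payoff, $q_0$ of the realized payoff, and $q_1$ of the payoff of a deviation. The function $T^*$ is nonincreasing in $\eta$ and nondecreasing in $\ell$ and $L$. Uniformly in $\ell$ and $L$,
$$\big(1-O(\eta^2)\big)\frac{(\sqrt\ell+\sqrt L)^2}{2\eta^2}\le T^*(\eta;\ell,L)\le\frac{(\sqrt\ell+\sqrt L)^2}{2\eta^2}.\tag{3}$$
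The proofs for this section are in Appendix B.

### 2.1 Sequential testing via power means

Let $\Lambda_v(\theta)=\log(1-v+ve^\theta)$. For $\lambda>0$ and $0<\rho<1$, define
$$\psi(\lambda,\rho)=\max_{v\in[0,1]}\Big\{\rho\Lambda_v\Big(\frac\lambda\rho\Big)+(1-\rho)\Lambda_v\Big(\frac{-\lambda}{1-\rho}\Big)\Big\}\ge0,$$
$$M_{i,t}(\lambda,\rho)=\Big(\frac1{K_i}\sum_{a\in A_i}e^{\lambda R_{i,t}(a)/\rho}\Big)^{\rho}e^{-t\psi(\lambda,\rho)} .$$

**Lemma 2.1.** *If player $i$ has nonpositive gap, then $M_{i,t}(\lambda,\rho)$ is a nonnegative supermartingale starting at $1$.*

Singling out one action costs this process only $\rho\log K_i$ in log-wealth. In exchange, a small $\rho$ slows its growth. The next result finds the best trade-off.

**Proposition 2.2.** *Let $0<\eta<1$ and $0<\ell\le L$. There are $\rho\in(0,\frac12]$, $p\in[\rho,\frac12]$ and $0<\lambda\le\log\frac{1+\eta}{1-\eta}$ such that $q_0=p-\rho\eta$ and $q_1=p+(1-\rho)\eta$ lie in $(0,1)$ and*
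$$T^*(\eta;\ell,L)=\frac{\ell}{\mathrm{kl}(q_0,p)}=\frac{L}{\mathrm{kl}(q_1,p)}=\frac{(1-\rho)\ell+\rho L}{\lambda\eta-\psi(\lambda,\rho)} .$$
*If $\ell=L$, one can take $\rho=p=\frac12$.*

Since $\eta$ is unknown, we mix over a grid. For integers $r\ge1$ put
$$d_r=\log\frac{emr}\alpha,\quad w_r=\frac1{rd_r^2},\quad \eta_r=e^{-r/d_r},\quad L_r=\log\frac m{\alpha w_r}+\log\frac{1+\eta_r}{1-\eta_r}.$$

**Algorithm 1.** Let $(\lambda_{i,r},\rho_{i,r})$ be the parameters given by Proposition 2.2 for $(\eta_r;L_r-\log K_i,L_r)$. Stop at the first $t$ such that
$$\sum_{i=1}^n\frac{K_i}m\sum_{r\ge1}w_r\,M_{i,t}(\lambda_{i,r},\rho_{i,r})\ge\frac1\alpha .$$

**Theorem 2.3.** *At every coarse correlated equilibrium, Algorithm 1 stops with probability at most $\alpha$. Suppose instead that player $i$ has gap at least $\eta\in(0,1]$. With $L=L(\eta)$, $\ell=L-\log K_i$ and $\Delta=4\log(L+1)+3$,*
$$\mathbb E\tau\le T^*\big(e^{-1/L}\eta;\ell+\Delta,L+\Delta\big)\le e^{2/L}\,\frac{\big(\sqrt{\ell+\Delta}+\sqrt{L+\Delta}\big)^2}{2\eta^2}.\tag{4}$$
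*For each fixed $\bar\eta<1$, uniformly over $\eta\le\bar\eta$ and all other parameters, as $L\to\infty$,*
$$\mathbb E\tau\le\Big(1+O\big(\sqrt{(\log L)/L}\big)\Big)\,T^*(\eta;\ell,L).$$

Bound (4) is smaller than (1) as soon as $L\ge3$. The theorem also holds if one stops when a single term of the mixture reaches $1/\alpha$. Only finitely many terms can do so by any given time.

### 2.2 Optimality

**Theorem 2.4.** *Fix $\bar\eta<1$. Let $n,K\ge2$, $m=nK$ and $0<\eta\le\bar\eta$.*

*(a) There is an $n$-player game with $K$ actions per player in which every level-$\alpha$ monitor satisfies*
$$\mathbb E_\pi\tau\ge(1-\alpha-o(1))\,T^*\big(\zeta;L(\zeta)-\log K,L(\zeta)\big)$$
*for some $\zeta\in[\eta^2,\eta]$ and some product law $\pi$ with gap at least $\zeta$. The $o(1)$ tends to zero as $L(\eta)\to\infty$, uniformly in $n,K,\alpha,\eta$.*

*(b) The same holds with $\zeta=\eta$ if $L(\cdot)$ is replaced by $\log(m/\alpha)$ throughout.*

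The monitor here may know the game and see all actions. Part (b) concerns a known gap, and it is matched by Algorithm 1 with a single grid point $\eta$ of weight one.

When $L_0=\log(m/\alpha)\to\infty$, the factor $1-\alpha$ is attained as well. Stop at time zero with probability $\alpha(1-1/L_0)$, and otherwise run the algorithm at level $\alpha/L_0$.

**Remark 2.5 (the cost of separate tests).** Take a game in which one deviation has regret increments $\pm1$ with mean $\eta$, and all other increments vanish. By Wald's information bound, any level-$\alpha/m$ test of that deviation needs at least $\log(m/\alpha)/\mathrm{kl}(\frac{1+\eta}2,\frac12)$ rounds on average. This applies to the GBJ monitor with any mixing distribution.

Now fix $n,\alpha,\eta$ and let $K\to\infty$, so that $\ell/L\to0$. By (2), Algorithm 1 needs at most $(1+o(1))\log K/\min_p\mathrm{kl}(p+\eta,p)$ rounds in every game. The ratio of the two bounds tends to $4$ as $\eta\to0$ and to infinity as $\eta\to1$.

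Appendix C shows that the same time $T^*$ is optimal for correlated equilibrium.

## 3 Monitoring Stochastic Games

### 3.1 Setting and problem formulation

**Dynamics.** The game has a set $\mathcal S$ of $S$ states, rewards $r_i(s,\mathbf a)\in[0,1]$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. Put $h=1-\gamma$. The players follow an unknown stationary product profile $\pi$.

Let $V_i^\pi(s)=h\,\mathbb E_s\sum_{t\ge1}\gamma^{t-1}r_{i,t}$, and let $V_i^*$ be the corresponding value of a best response to $\pi_{-i}$. The null hypothesis is Markov perfect equilibrium: $V_i^*=V_i^\pi$ for all $i$. The gap is $\max_{i,s}(V_i^*-V_i^\pi)(s)$.

**Feedback.** Give each player an extra action $\circ$, meaning "follow $\pi_i$". A *cell* is a triple $c=(i,s,a)$ with $a\in A_i\cup\{\circ\}$. Let $\nu_c$ be the joint law of player $i$'s reward $X$ and the next state $s'$, when $i$ plays $a$ at $s$ against $\pi_{-i}$. Round $t$ always supplies the sample $(r_{i,t},s_{t+1})$ to the cell $(i,s_t,\circ)$. We consider two kinds of feedback.

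- *Realized feedback.* The monitor knows neither the rewards nor $P$. The same sample also goes to $(i,s_t,a_{i,t})$.
- *Counterfactual feedback.* The monitor knows the rewards and $P$. For every $a\in A_i$, it gives $(i,s_t,a)$ the reward and a simulated next state for the profile $(a,a_{-i,t})$.

In both cases each new sample of a cell $c$ has conditional law $\nu_c$ given the past.

### 3.2 Sequential testing via penalized values

For $W\in[0,1]^{\mathcal S}$ put $Y_W=hX+\gamma W(s')$ and
$$F_\lambda^\nu(W)=\mathbb E_\nu Y_W-\lambda\operatorname{Var}_\nu Y_W .$$
Let $N_c$ be the current number of samples of $c$, and $\hat\nu_c$ their empirical law. For $j\ge3$ set $\lambda_j=2^{-j}$ and $x_j=\log(3Smj^2/\alpha)$. Define $\underline V_{i,j}$ as the solution $W$ of
$$W(s)=\max\Big\{0,\ \max_{a\in A_i\cup\{\circ\}}\Big[F_{\lambda_j}^{\hat\nu_{(i,s,a)}}(W)-\frac{4x_j}{\lambda_jN_{(i,s,a)}}\Big]\Big\},\tag{5}$$
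where unsampled cells are omitted. Define $1-\overline V_{i,j}$ by the same equation, with $X$ replaced by $1-X$ and with only $a=\circ$ allowed.

**Algorithm 2.** Stop as soon as $\underline V_{i,j}(s)>\overline V_{i,j}(s)$ for some $i,j,s$.

The right side of (5) is a $\gamma$-contraction, and only indices with $2^j\le t$ can trigger an alarm at time $t$. Each round therefore requires $O(n\log t)$ runs of value iteration. The proofs for this section are in Appendix D.

**Theorem 3.1.** *At every Markov perfect equilibrium, Algorithm 2 stops with probability at most $\alpha$.*

The detection time depends on how often play visits the cells that a deviation would use. Assume the state chain under $\pi$ is irreducible, with stationary law $\mu$. The long-run sampling rate $\mu(c)$ of $c=(i,s,a)$ is $\mu(s)\pi_i(a\mid s)$ under realized feedback with $a\ne\circ$, and $\mu(s)$ otherwise.

Fix a player $i$, a deviation $\sigma:\mathcal S\to A_i\cup\{\circ\}$ and a state $s_0$. Let $d^\sigma$ and $d^\pi$ be the normalized discounted state occupation measures from $s_0$, with and without the deviation. Assume all cells $(i,s,\sigma(s))$ have positive rate, and put
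$$\kappa=\sum_s\Big[\frac{d^\sigma(s)}{\mu(i,s,\sigma(s))}+\frac{d^\pi(s)}{\mu(s)}\Big],\qquad L_S=\log\frac{Sm}\alpha+\log\log\frac e\eta .$$
Let $D$ be the largest expected number of rounds needed to sample a given cell $(i,s,\sigma(s))$ or $(i,s,\circ)$, over all these cells and all starting states.

**Theorem 3.2.** *If $\sigma$ raises player $i$'s value at $s_0$ by at least $\eta\in(0,1]$, then from any initial state*
$$\mathbb E\tau\le C\Big(\frac{\kappa L_S}{(1-\gamma)\eta^2}+D\log(2S)\Big),$$
*where $C$ is a universal constant.*

The algorithm knows none of $\eta,\sigma,\kappa,D$. Taking $S=1$ and $\gamma=0$ gives a Nash monitor for normal-form games that uses no counterfactual payoffs. It detects a profitable action $a$ in time $O\big(L(\eta)/(\pi_i(a)\eta^2)\big)$.

**Theorem 3.3.** *Let $n\ge2$, $K,S\ge3$, $\gamma\in[0,1)$ and $0<\eta\le\frac18$. There is a stochastic game with $n$ players, $K$ actions each and $S$ states in which every level-$\alpha$ monitor, even with counterfactual feedback, satisfies*
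$$\mathbb E_\pi\tau\ge(1-\alpha-o(1))\,\frac{(S-2)L_S}{128(1-\gamma)\zeta^2}\qquad(L_S\to\infty)$$
*for some $\zeta\in[\eta^2,\eta]$ and some $\pi$ with gap at least $\zeta$. Under counterfactual feedback this profile has $\kappa\le4S$ and $D=O(S/(1-\gamma))$, so Theorem 3.2 has the same order.*

## 4 Discussion

Theorems 2.3 and 2.4 identify the worst-case time to detect a strategic deviation. It depends on the game through two separate multiplicities, the number of players and the number of deviations. In stochastic games, equilibrium itself can be monitored from one trajectory, at a cost linear in the effective horizon.

**Limitations and future work.** Our optimality statements are minimax over games, and the lower bounds are asymptotic. In a particular game with low-variance regrets, a variance-adaptive bet can be faster than Algorithm 1. Running both at level $\alpha/2$ keeps both guarantees to first order. For stochastic games we obtain the worst-case order but not the constant, and Theorem 3.3 covers only $\kappa$ of order $S$. We do not address false discovery rates, and we report no experiments.

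## Appendix A. Further Related Work

The iterated logarithm as the price of an unknown gap goes back to Farrell (1964), and mixtures that attain it to Robbins (1970). Agrawal, Ram and Ramdas (2026) give general versions, and Orabona (2026) finds the sharp constant for one bounded stream. That term is therefore not new. What is new in Section 2 is the two-level quantity (2), a monitor that attains it, and its optimality in games.

Bharti, Pal and Sulam (2026) bound the stopping times of merged betting tests for many streams, and obtain the Bonferroni order under sparse alternatives. Comparison with a shared control is classical (Dunnett, 1955), and de la Peña et al. (2026) give anytime-valid procedures for it. Unequal union bounds for a candidate arm and its competitors appear in Simchowitz, Jamieson and Recht (2017).

Our supermartingale combines the exponential-weights potential (Cesa-Bianchi and Lugosi, 2006) with Gallager's (1965) device of raising a sum to a power $\rho<1$. The lower bound uses the truncated second-moment method (Ingster and Suslina, 2003), Farrell's separation of scales, and the standard finite-field construction of pairwise independent variables.

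Section 3 adapts several ideas from reinforcement learning:

- the total-variance argument (Azar, Munos and Kappen, 2013);
- monotone variance bonuses (Zhang, Ji and Du, 2021);
- pessimistic value iteration (Li et al., 2022);
- coverage of unilateral deviations (Cui and Du, 2022);
- bounding an equilibrium gap by upper and lower value estimates (Zhang, Bai and Jiang, 2023).

Zurek and Chen (2026) give recent sharp sample-complexity bounds for discounted decision processes. Sethi et al. (2026) study general composite tests for Markov data as $\alpha\to0$.

## Appendix B. Proofs for Section 2

We use Ville's inequality, Wald's identity, the joint convexity of $\mathrm{kl}$, and the bounds
$$2(q-p)^2\le\mathrm{kl}(q,p)\le\frac{(q-p)^2}{p(1-p)}.$$
In Appendices B and C, the positive constants $c,C$ depend only on $\bar\eta$ and may change from line to line.

### B.1 Supermartingale construction

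*Proof of Lemma 2.1.* Write $U=u_i(\mathbf a_t)$ and $U_a=u_i(a,a_{-i,t})$. Let $\omega_a\propto e^{\lambda R_{i,t-1}(a)/\rho}$ sum to one. Then
$$\frac{M_{i,t}}{M_{i,t-1}}=e^{-\psi}\Big(\sum_a\omega_ae^{\lambda U_a/\rho}\Big)^\rho\Big(e^{-\lambda U/(1-\rho)}\Big)^{1-\rho}.$$
Condition on the past and put $v=\mathbb EU$, so that $\mathbb EU_a\le v$ for all $a$. Convexity of the exponential gives
$$\log\mathbb Ee^{\lambda U_a/\rho}\le\Lambda_v(\lambda/\rho),\qquad\log\mathbb Ee^{-\lambda U/(1-\rho)}\le\Lambda_v(-\lambda/(1-\rho)).$$
By Hölder's inequality and the definition of $\psi$, the ratio has conditional mean at most one. ∎

### B.2 Properties of the optimal time

*Proof of (3).* Pinsker's inequality turns (2) into $\eta\le(\sqrt\ell+\sqrt L)/\sqrt{2T}$. For the other direction take $p=\frac12$, and split $\eta$ between $p-q_0$ and $q_1-p$ in the ratio $\sqrt\ell:\sqrt L$. Then use $\mathrm{kl}(\frac12+x,\frac12)=2x^2+O(x^4)$. ∎

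*Proof of Proposition 2.2.*

**Step 1: Choosing $p$.** Fix $\rho\in(0,\frac12]$. For $p\in I=(\rho\eta,1-(1-\rho)\eta)$, with $q_0,q_1$ as in the statement, let
$$G(p)=\rho\operatorname{logit}q_1+(1-\rho)\operatorname{logit}q_0-\operatorname{logit}p .$$
The derivative $1/(x(1-x))$ of the logit is strictly convex and $p=\rho q_1+(1-\rho)q_0$, so $G'>0$. Since $G$ runs from $-\infty$ to $\infty$, it has a unique zero $p$, which is continuous in $\rho$.

We have $\rho\in I$. With $z=\eta/(1-\eta)$,
$$G(\rho)=\rho\log\Big(1+\frac z\rho\Big)-(1-\rho)\log\Big(1+\frac z{1-\rho}\Big)\le0,$$
because $x\log(1+z/x)$ increases in $x$. Either $I$ lies to the left of $\frac12$, or
$$G(\tfrac12)=2\rho\operatorname{artanh}(2(1-\rho)\eta)-2(1-\rho)\operatorname{artanh}(2\rho\eta)\ge0,$$
because $\operatorname{artanh}(x)/x$ increases. Hence $p\in[\rho,\frac12]$.

**Step 2: Choosing $\rho$.** At $\rho=\frac12$ we have $p=\frac12$, and the ratio $\mathrm{kl}(q_0,p)/\mathrm{kl}(q_1,p)$ equals $1$. The ratio tends to $0$ with $\rho$, since $\mathrm{kl}(q_0,p)\le2\rho\eta^2$ and $\mathrm{kl}(q_1,p)\ge\eta^2/2$. Choose $\rho$ so that it equals $\ell/L$. Then $T:=\ell/\mathrm{kl}(q_0,p)=L/\mathrm{kl}(q_1,p)$ is feasible in (2).

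**Step 3: Duality.** Let $\theta_j=\operatorname{logit}q_j-\operatorname{logit}p$. As $G(p)=0$, we may set $\lambda=\rho\theta_1=-(1-\rho)\theta_0>0$. Direct computation gives
$$\mathrm{kl}(q_j,p)=\theta_jq_j-\Lambda_p(\theta_j),\qquad\partial_v\Lambda_v(\theta_j)\big|_{v=p}=\frac{q_j-p}{p(1-p)}.$$
So $v=p$ is a stationary point of the concave function defining $\psi$, and
$$\lambda\eta-\psi=\rho\,\mathrm{kl}(q_1,p)+(1-\rho)\,\mathrm{kl}(q_0,p)=\frac{(1-\rho)\ell+\rho L}T .$$
For any feasible $(T',q_0',p',q_1')$, the inequality $\mathrm{kl}(q_j',p')\ge\theta_jq_j'-\Lambda_{p'}(\theta_j)$ yields $((1-\rho)\ell+\rho L)/T'\ge\lambda\eta-\psi$. Thus $T'\le T$, and $T=T^*$.

Finally, $\rho\le p\le1-p$ gives $q_0\ge p(1-\eta)$ and $1-q_0\le(1-p)(1+\eta)$. Hence $\lambda\le-\theta_0\le\log\frac{1+\eta}{1-\eta}$. ∎

**Lemma B.1.** *Let $\eta\le\bar\eta<1$ and $T^*=T^*(\eta;\ell,L)$. Then:*

1. *$T^*\ge cL/\eta^2$.*
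2. *In Proposition 2.2, $p\ge c$.*
3. *For $0<\epsilon\le c$, we have $T^*\big((1-\epsilon)\eta;\ell+\epsilon^2L,L+\epsilon^2L\big)\le(1+C\epsilon)T^*$.*

*Proof.* Put $a=(1-\bar\eta)/2$ and $\beta=(1+\bar\eta)/(2\bar\eta)>1$. The reference triple $(a,a,a+\beta\eta)$ has divergences $0$ and at most $C\eta^2$. This proves part 1.

By part 1, $C\eta^2\ge\mathrm{kl}(q_1,p)\ge(q_1-p)^2/(2q_1)\ge\eta^2/(8q_1)$, so $q_1\ge c$. Part 2 now follows from $\mathrm{kl}(q_1,p)\ge q_1\log(1/p)-\log2$.

For part 3, call the left side $T'$, and let $(q_0,p,q_1)$ attain it. By part 1 and (3), $T'$ is of order $L/\eta^2$. Put $\ell'=\ell+\epsilon^2L$ and replace $q_0$ by $p-(\ell/\ell')(p-q_0)$. By convexity, the first divergence becomes at most $\ell/T'$. By Pinsker's inequality, the width $q_1-q_0$ falls by at most
$$\frac{\epsilon^2L}{\ell'}\sqrt{\frac{\ell'}{2T'}}\le\epsilon\sqrt{\frac L{2T'}}\le C\epsilon\eta .$$
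The new width is therefore at least $(1-C_1\epsilon)\eta$ for a constant $C_1$.

Now take a convex combination with the reference triple, giving the latter weight $C_1\epsilon/(\beta-1)$. The result has width at least $\eta$. Its divergences are at most $\ell/T'$ and $(1+\epsilon^2)L/T'+C\epsilon\eta^2\le(1+C\epsilon)L/T'$. So $T'/(1+C\epsilon)$ is feasible in (2). ∎

### B.3 Error control and expected detection time

*Proof of Theorem 2.3.* Since $d_1\ge1+\log2$, we have $\sum_rw_r\le d_1^{-2}+d_1^{-1}<1$. Lemma 2.1 and Ville's inequality give the level.

**Step 1: One component.** Let $\mathbb ER_{i,1}(a)\ge\eta$, and let $r$ be the least index with $\eta_r\le\eta$. Write $(\lambda,\rho)=(\lambda_{i,r},\rho_{i,r})$. The algorithm has stopped once the random walk $\lambda R_{i,t}(a)-t\psi$ reaches
$$B=\log\frac m{\alpha w_r}-(1-\rho)\log K_i>0 .$$
Its increments are at most $\lambda$ and have mean at least $\lambda\eta_r-\psi>0$. Apply Wald's identity at the truncated hitting time and let the truncation grow. This gives
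$$\mathbb E\tau\le\frac{B+\lambda}{\lambda\eta_r-\psi}\le\frac{(1-\rho)(L_r-\log K_i)+\rho L_r}{\lambda\eta_r-\psi}=T^*(\eta_r;L_r-\log K_i,L_r).$$

**Step 2: The grid.** Put $y=\log(1/\eta)$, so that $L=\log(m/\alpha)+\log(1+y)$. The choice of $r$ gives $(r-1)/d_r\le y\le r/d_r$. Hence $(1+y)/2\le r\le d_r(1+y)$, and so $L\le d_r\le L+1+\log d_r$. Since $\log d\le d/e$, we get $d_r\le1.6(L+1)$. Moreover
$$\eta_r\ge e^{-1/d_r}\eta\ge e^{-1/L}\eta,\qquad\frac{1+\eta_r}{1-\eta_r}\le\coth\frac1{2d_r}\le3d_r .$$
Therefore $L_r\le L+4\log d_r+\log3\le L+\Delta$. Monotonicity of $T^*$ and (3) give (4). The last claim is Lemma B.1(3) with $\epsilon=\sqrt{\Delta/L}$. ∎

### B.4 A change of measure over several scales

**Lemma B.2.** *Let $\tau$ be a stopping time with $\mathbb P_0(\tau<\infty)\le\alpha$, and let $0\le t_1\le\dots\le t_{\bar r}$ be integers. For each $r$, take finitely many laws $\mathbb Q_{r,\omega}$ with likelihood ratios $Z_{r,\omega}$ on $\mathcal F_{t_r}$, and events $G_{r,\omega}\in\mathcal F_{t_r}$. Let $\bar Z_r$ be the average over $\omega$ of $Z_{r,\omega}\mathbf 1_{G_{r,\omega}}$. Suppose that:*

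1. *$\mathbb Q_{r,\omega}(G_{r,\omega}^c)\le\delta$;*
2. *$\mathbb E_0\bar Z_r^2\le1+\delta\bar r/\alpha$;*
3. *for $r>1$, the laws $\mathbb Q_{r,\omega}$ and $\mathbb P_0$ are within total variation $\delta$ on $\mathcal F_{t_{r-1}}$.*

*Then some $\mathbb Q_{r,\omega}$ has $\mathbb E\tau\ge(1-\alpha-2\delta-\sqrt{3\delta})(t_r+1)$.*

*Proof.* Put $t_0=-1$. Some window $E=\{t_{r-1}<\tau\le t_r\}$ has $\mathbb P_0(E)\le\alpha/\bar r$. The mean of $\bar Z_r$ lies in $[1-\delta,1]$, so its variance is at most $\delta\bar r/\alpha+2\delta$. By Cauchy–Schwarz, the average of $\mathbb Q_{r,\omega}(E)$ is at most
$$\delta+\mathbb E_0[\bar Z_r\mathbf 1_E]\le\delta+\mathbb P_0(E)+\sqrt{3\delta}.$$
With condition 3, some $\omega$ has $\mathbb Q_{r,\omega}(\tau\le t_r)\le\alpha+2\delta+\sqrt{3\delta}$. ∎

**The scales.** Given $\eta$ and a large $L$, set $\bar r=1$ if $\log\log(e/\eta)\le\sqrt L$. Otherwise set $\bar r=\lfloor\log(1/\eta)/\log L\rfloor$. Put $z_r=L^{1-r}$ for $r\le\bar r$. Then
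$$z_r\eta\in[\eta^2,\eta],\qquad0\le\log\log(e/\eta)-\log\bar r\le\sqrt L.\tag{6}$$

### B.5 The lower bound

*Proof of Theorem 2.4.* For (a), take $L=L(\eta)$ and the scales above. For (b), take $L=\log(m/\alpha)$, $\bar r=1$ and $z_1=1$. In both cases put $\ell=L-\log K$, and assume $L$ is large.

**Step 1: Parameters.** Let $\epsilon=L^{-1/8}$ and $N=\lfloor n/2\rfloor$. Let $F$ be the power of two in $[L,2L)$. Let $k=F^d$, with $d\ge0$, be the largest power of $F$ such that $2Fk\le K$; put $k=1$ if there is none. Then $K/(2F^2)\le k<K$. Define
$$L'=\log(Nk\bar r/\alpha)-L^{2/3},\qquad\ell'=\max\{L'-\log k,\ \epsilon^4\},\qquad\eta'=\eta/(1-\epsilon).$$
Take $\rho,p,q_0,q_1$ and $T'=T^*(\eta';\ell',L')$ from Proposition 2.2. If $k=1$ then $\ell'=L'$, and we choose $\rho=p=\frac12$.

We have $\ell-\ell'\le L-L'=O(L^{2/3})\le\epsilon^2L'$. Lemma B.1, with $(1+\bar\eta)/2$ in place of $\bar\eta$, gives $p\ge c$ and
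$$T'\ge(1-o(1))\,T^*(\eta;\ell,L).\tag{7}$$

**Step 2: The game.** Form $N$ pairs, each with a *leader* and a *partner*. Everyone except the leaders has payoff zero, and a leftover player uses a fixed action. Let $\mathbb F$ be the field with $F$ elements. For each pair and round, draw independently:

- a Bernoulli($p$) variable $U$;
- a uniform $(x,y)\in\mathbb F^d\times\mathbb F$;
- uniform variables $v_j\in[0,1)$, for $j\in\mathbb F^d$.

Label the field by $0,\dots,F-1$ and let $\xi_j$ be the label of $\langle j,x\rangle+y$. Put
$$\beta(u)=\frac{p-\rho u}{1-\rho},\qquad U_j=\mathbf 1\{\xi_j+v_j<F\beta(U)\}.$$
Here $\beta(0),\beta(1)\in[0,1]$ because $\rho\le p\le1-\rho$. The $\xi_j$ are uniform and pairwise independent. So, given $U$, the $U_j$ are pairwise independent Bernoulli($\beta(U)$) variables. Each has unconditional mean $p$.

The partner's action is $b=(U,x,y)$, which takes $2Fk\le K$ values when $k>1$. When $k=1$ we have $U_j=1-U$, and we use $b=U$. The leader has a default action paying $U$, and $k$ actions $j$ paying $f_j(b)=\mathbb E[U_j\mid b]$. Spare actions duplicate existing ones.

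Let $\mathbb P_0$ be the law under which leaders play the default and partners randomize as above. Every action of a leader has mean payoff $p$, so this is a Nash equilibrium. We reveal all the $U_j$ to the monitor, which can only help it.

**Step 3: The alternatives.** Put $q_0^r=p+z_r(q_0-p)$ and $q_1^r=p+z_r(q_1-p)$. For a pair $i$ and an index $j$, define $\mathbb Q_{r,ij}$ by multiplying the law of pair $i$'s variables, in each round, by
$$1+(q_1^r-p)\frac{U_j-p}{p(1-p)} .$$
This is the likelihood ratio of Bernoulli($q_1^r$) to Bernoulli($p$), evaluated at $U_j$. Since $\beta(U)-p=-\frac{\rho}{1-\rho}(U-p)$, its conditional mean given $U$ is
$$1+(q_0^r-p)\frac{U-p}{p(1-p)}.\tag{8}$$
Hence $U$ has mean $q_0^r$ under $\mathbb Q_{r,ij}$. Only one partner's strategy has changed, so play is still a product law.

Given $U$, the payoff $f_j$ lies in $\{0,1\}$ for all but at most one value of $\xi_j$. Thus $\mathbb E_0[f_j(U_j-p)]=\operatorname{Var}_0f_j\ge p(1-p)-1/F$. Under $\mathbb Q_{r,ij}$, leader $i$ therefore gains at least $z_r\eta'(1-C/F)\ge z_r\eta$ by switching to $j$.

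**Step 4: Truncation.** Let $t_r=\lfloor(1-\epsilon)T'/z_r^2\rfloor$. Then
$$t_r\,\mathrm{kl}(q_0^r,p)\le\ell',\qquad t_r\,\mathrm{kl}(q_1^r,p)\le L'.\tag{9}$$
For $\bar r=1$ this follows from Proposition 2.2. For $\bar r>1$ we have $\eta=o(\epsilon)$, and we also use $\mathrm{kl}(p+x,p)=(1+O(|x|))\,x^2/(2p(1-p))$. The same expansion gives $t_{r-1}\mathrm{kl}(q_1^r,p)=O(1/L)$. By Pinsker's inequality, condition 3 of Lemma B.2 holds with $\delta=o(1)$.

Fix $r$. Let $Z_{ij}$ be the likelihood ratio up to time $t_r$, and let $Y_i$ be the product of the factors (8) for pair $i$ up to that time. Put
$$A=\ell'+\sqrt{\ell'}/\epsilon,\qquad B=L'+\sqrt{L'}/\epsilon,\qquad G_{ij}=\{Y_i\le e^A,\ Z_{ij}\le e^B\}.$$
For $p\in[c,\frac12]$ and $q\in(0,1)$, the Bernoulli log-likelihood ratio has variance
$$q(1-q)(\operatorname{logit}q-\operatorname{logit}p)^2\le C(q-p)^2\le C\,\mathrm{kl}(q,p).$$
So (9) and Chebyshev's inequality give $\mathbb Q_{r,ij}(G_{ij}^c)\le C\epsilon^2$, which is condition 1.

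**Step 5: The second moment.** Write $\tilde Z_{ij}=Z_{ij}\mathbf 1_{G_{ij}}$. There are three kinds of terms.

- On the diagonal, $\mathbb E_0\tilde Z_{ij}^2\le e^B$.
- For $i\ne i'$, independence gives $\mathbb E_0\tilde Z_{ij}\tilde Z_{i'j'}\le1$.
- For $j\ne j'$, condition on pair $i$'s sequence of variables $U$. Then $Z_{ij}$ and $Z_{ij'}$ are independent with mean $Y_i$. So $\mathbb E_0\tilde Z_{ij}\tilde Z_{ij'}\le\mathbb E_0[Y_i^2\mathbf 1\{Y_i\le e^A\}]\le e^A$.

Consequently
$$\frac\alpha{\bar r}\big(\mathbb E_0\bar Z_r^2-1\big)\le\frac{\alpha e^B}{Nk\bar r}+\frac{\alpha(e^A-1)}{N\bar r}.$$
The first term is at most $\exp(L^{5/8}-L^{2/3})$. So is the second if $\ell'=L'-\log k$. Otherwise $A=\epsilon^4+\epsilon$, and the second term is $O(\epsilon)$. Thus condition 2 holds with $\delta=o(1)$.

**Step 6: Conclusion.** By Lemma B.2 and (7), some alternative with gap at least $\zeta=z_r\eta$ has
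$$\mathbb E\tau\ge(1-\alpha-o(1))\,T^*(\eta;\ell,L)/z_r^2 .$$
If $\bar r=1$, this is the claim. Otherwise $\eta=o(1)$ and $L\le L(\zeta)\le L+\log2$, and the claim follows from (3). ∎

## Appendix C. Extension of Section 2 to Correlated Equilibria

Define the *pairwise gap* of player $i$ as
$$\max_{a,a'}\ \mathbb E\big[\mathbf 1\{a_i=a\}\big(u_i(a',a_{-i})-u_i(\mathbf a)\big)\big].$$
A correlated equilibrium is a law at which no pairwise gap is positive. Theorem 2.4 applies to this gap unchanged, because its null is a Nash equilibrium and its leaders play pure actions. Although player $i$ now has $K_i(K_i-1)$ constraints, the optimal time does not increase.

**Corollary C.1.** *There is a monitor that stops with probability at most $\alpha$ at every correlated equilibrium and has the following property. If player $i$ has pairwise gap at least $\eta$, where $0<\eta\le\bar\eta$, then $\mathbb E\tau\le(1+o(1))\,T^*(\eta;L-\log K_i,L)$ as $L=L(\eta)\to\infty$.*

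*Proof.* For the $j$th distinct action that player $i$ uses, run Algorithm 1 at level $\alpha_j=\alpha/(j(j+1))$. Keep only player $i$'s terms, and update only in rounds where that action is played. Stop when any copy stops.

Given $i$'s own action sequence, the copy for action $a$ receives i.i.d. data from $\pi(\cdot\mid a_i=a)$. So the false-alarm probability is at most $\sum_{i,j}\alpha_jK_i/m=\alpha$.

Let $(a,a')$ attain the gap, and put $\phi=\mathbb P(a_i=a)$. Let $J$ be the rank of $a$ in order of first appearance, so that $\mathbb EJ\le1/\phi$. The copy for $a$ faces a gap of at least $\eta/\phi$. If it needs $N$ updates, Wald's identity gives $\mathbb E\tau\le\mathbb EN/\phi$. By (4),
$$\mathbb E[N\mid J]\le C\phi^2\big(L+\log(J+1)\big)/\eta^2.\tag{10}$$
By Jensen's inequality, $\mathbb E\tau\le C(\phi L+1)/\eta^2$. If $\phi$ is below a small constant, Lemma B.1(1) finishes the proof.

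Suppose $\phi$ is above that constant. By (10), the event $J>L$ contributes $O(\mathbb EJ/\eta^2)=o(L/\eta^2)$ to $\mathbb EN$. On $J\le L$, bound (4) gives
$$\mathbb E[N\mid J]\le T^*\big(e^{-C/L}\eta/\phi;\ L-\log K_i+C\log L,\ L+C\log L\big).$$
Contracting a feasible triple toward $p$ by the factor $\phi$ multiplies both divergences by at most $\phi$. Hence $T^*(x/\phi;\cdot,\cdot)\le\phi\,T^*(x;\cdot,\cdot)$. Lemma B.1(3) completes the proof. ∎

## Appendix D. Proofs for Section 3

### D.1 The penalized operator

Let $0\le\lambda\le\frac12$ and $Y\in[0,1]$. The derivative of $\mathbb E_\nu Y-\lambda\operatorname{Var}_\nu Y$ with respect to the value of $Y$ at an atom $z$ is $\nu(z)[1-2\lambda(Y(z)-\mathbb E_\nu Y)]$. These derivatives are nonnegative and sum to one. So $F_\lambda^\nu$ is monotone and $\gamma$-Lipschitz in the supremum norm.

The right side of (5) is therefore a monotone contraction $\mathcal T$ of $[0,1]^{\mathcal S}$. Its fixed point lies below every $W$ with $\mathcal TW\le W$, and above every $W$ with $\mathcal TW\ge W$.

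**Lemma D.1.** *Fix a cell with law $\nu$, a deterministic $W\in[0,1]^{\mathcal S}$, $0<\lambda\le\frac18$ and $x>0$. Each of the following holds with probability at least $1-e^{-x}$, simultaneously for all sample sizes $N\ge1$:*
$$\text{(a)}\ \ F_\lambda^{\hat\nu}(W)\le\mathbb E_\nu Y_W+\frac{4x}{\lambda N},\qquad\qquad\text{(b)}\ \ F_\lambda^{\hat\nu}(W)\ge F_{3\lambda}^\nu(W)-\frac x{\lambda N}.$$

*Proof.* Let $Z=Y_W-\mathbb E_\nu Y_W$, and denote sample averages by bars. Then
$$F_\lambda^{\hat\nu}(W)-\mathbb E_\nu Y_W=\bar Z+\lambda\bar Z^2-\lambda\overline{Z^2}.\tag{11}$$

(a) Apply Ville's inequality to $\prod(1+\lambda Z/2)$, and use $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. This gives $2\bar Z-\lambda\overline{Z^2}\le4x/(\lambda N)$ for all $N$, which bounds (11) when $\bar Z>0$. When $\bar Z\le0$, (11) is nonpositive.

(b) Put $G=-Z+\lambda Z^2$ and $v=\mathbb EZ^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
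$$\mathbb Ee^{\lambda G}\le1+\lambda^2v+\lambda^2(1+\lambda)^2v\le e^{3\lambda^2v}.$$
Ville's inequality gives $\bar G\le3\lambda v+x/(\lambda N)$ for all $N$. Finally, (11) is at least $-\bar G$. ∎

### D.2 Error control

*Proof of Theorem 3.1.* Apply Lemma D.1(a), with $(\lambda_j,x_j)$, to $V_i^*$ in every cell of player $i$. Apply it also to $1-V_i^\pi$, with rewards $1-X$, in every cell $(i,s,\circ)$. The total failure probability is at most $S(m+2n)\sum_{j\ge3}e^{-x_j}\le\alpha$.

Bellman's equation gives $\mathbb E_{\nu_c}Y_{V_i^*}\le V_i^*(s)$ for every $c=(i,s,a)$. Outside the failure event we thus have $\mathcal TV_i^*\le V_i^*$, and so $\underline V_{i,j}\le V_i^*$ at all times. Likewise $\overline V_{i,j}\ge V_i^\pi$. If $V_i^*=V_i^\pi$ for all $i$, the algorithm never stops. ∎

### D.3 Expected detection time

*Proof of Theorem 3.2.*

**Step 1: Sample counts.** Let $c$ be one of the at most $2S$ cells in the definition of $D$. Let $H$ be the number of rounds until $c$ is sampled, from any initial law. We have $H^k\le k!\sum_{1\le t_1\le\dots\le t_k}\mathbf 1\{t_k\le H\}$. The Markov property then gives Kac's moment bound $\mathbb EH^k\le k!\,D^{k-1}\mathbb EH$. Hence $\mathbb Ee^{H/(2D)}\le e^{\mathbb EH/D}$.

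The first waiting time has mean at most $D$. The later ones are i.i.d., independent of the first, with mean $1/\mu(c)$. Apply the exponential Markov inequality to the arrival time of sample number $\lceil t\mu(c)/4\rceil$. This gives, at time $t$,
$$\mathbb P\big(N_c<t\mu(c)/4\big)\le e^{1-t/(4D)}.\tag{12}$$

**Step 2: A deterministic comparison function.** Choose $j$ with $\eta/32<\lambda:=\lambda_j\le\eta/16$. Then $x_j=O(L_S)$. Fix an integer $t\ge1$ and $y\ge0$, and put $x=x_j+y$. Write $c(s)=(i,s,\sigma(s))$ and $b(s)=20x/(\lambda t\mu(c(s)))$. Let $W$ be the deterministic solution of
$$W(s)=\max\{0,\ F_{3\lambda}^{\nu_{c(s)}}(W)-b(s)\}.$$
Suppose that Lemma D.1(b) holds for $W$ in each cell $c(s)$, and that $N_{c(s)}\ge t\mu(c(s))/4$ for all $s$. Then $(x+4x_j)/(\lambda N_{c(s)})\le b(s)$. Hence $\mathcal TW\ge W$, and $\underline V_{i,j}\ge W$ at time $t$.

**Step 3: Total variance.** Let $\mathbb E_s$ denote expectation under $\nu_{c(s)}$, and let $v(s)$ be the variance of $Y_W$ under it. Since $0\le W(s)\le\mathbb E_sY_W$ and $Y_W^2\le h+\gamma W(s')^2$,
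$$v(s)\le h+\gamma\,\mathbb E_sW(s')^2-W(s)^2 .$$
Along the chain induced by $\sigma$ from $s_0$, this telescopes to $\sum_{u\ge0}\gamma^u\,\mathbb E\,v(s_u)\le1$.

Also $W(s)\ge\mathbb E_sY_W-3\lambda v(s)-b(s)$. Iterating, and writing $V_i^\sigma$ for the value of the deviation,
$$V_i^\sigma(s_0)-W(s_0)\le3\lambda+\frac1h\sum_sd^\sigma(s)\,b(s).$$

**Step 4: Conclusion.** Steps 2 and 3 apply equally to $1-\overline V_{i,j}$, with rewards $1-X$ and the policy $\circ$. On all the events above,
$$\underline V_{i,j}(s_0)-\overline V_{i,j}(s_0)\ge\eta-6\lambda-\frac{20x\kappa}{h\lambda t}.$$
This is positive when $t\ge1024x\kappa/(h\eta^2)$. By Lemma D.1(b) and (12), the events fail with probability at most $2Se^{-x}+2Se^{1-t/(4D)}$. Thus $\mathbb P(\tau>t)\le2e^{-y}$ whenever
$$t\ge\frac{1024\,\kappa\,(x_j+y)}{h\eta^2}+4D\big(y+\log(2eS)\big).$$
Integrating over $y$ proves the theorem. ∎

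### D.4 The lower bound

*Proof of Theorem 3.3.*

**Step 1: The game.** There are $k=S-2$ neutral states and two states $+$ and $-$. Play starts at $+$. Pair the players into leaders and partners as before. All leaders receive the same reward, and everyone else receives zero.

Let $d\ge1$ be the largest integer with $2^d+1\le K$. A partner chooses $b\in\{\varnothing\}\cup\mathbb F_2^d$. A leader chooses the default or a nonzero $j\in\mathbb F_2^d$. Spare actions are duplicates. Put $\chi_j(b)=(-1)^{\langle j,b\rangle}$ and $\chi_j(\varnothing)=0$. The dynamics are as follows.

- In state $\pm$ the reward is $(1\pm1)/2$. The state is kept with probability $\gamma$, and otherwise moves to a uniform neutral state.
- In a neutral state where all leaders play the default, the reward is $\frac12$. The next state is $+$ or $-$ with probability $h/2$ each, and is otherwise a uniform neutral state.
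- In a neutral state where some leader deviates, let $j$ and $b$ be the actions of the first such leader and its partner. The reward is $(1+\chi_j(b))/2$. The state is kept if $\chi_j(b)=0$, and otherwise moves to the sign of $\chi_j(b)$.

Under $\mathbb P_0$, leaders play the default. Partners play $\varnothing$ with probability $\gamma$, and otherwise a uniform vector. By symmetry, a leader's value is $\frac12$ at neutral states and $\frac12\pm g$ at $\pm$, where $g=h/2+\gamma^2g$. Thus $g=1/(2(1+\gamma))\ge\frac14$. No one-step deviation gains anything, so this is a Markov perfect equilibrium.

The stationary law gives mass $\frac14$ to each of $\pm$, and $1/(2k)$ to each neutral state. Visits to the neutral class and to $\{+,-\}$ alternate, each with mean length $1/h$. Each such cycle meets a given state with probability at least $1/S$. Hence $\kappa\le4S$ and $D=O(S/h)$.

**Step 2: The alternatives.** Use the scales (6) with $L=L_S$, and put $\theta_r=8z_r\eta\le1$. An alternative is indexed by $\omega=(s,i,j)$, with $s$ neutral and $j\ne0$. It multiplies the strategy of partner $i$ at state $s$ by $1+\theta_r\chi_j$. There are at least $(S/3)(n/3)(K/4)=Sm/36$ such indices.

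The state chain and $V^\pi$ are unchanged, so the bounds on $\kappa$ and $D$ persist. Suppose leader $i$ plays $j$ at $s$ and the default elsewhere. At $s$ we have $\mathbb E\chi_j=h\theta_r$, so the one-step advantage is $h\theta_r(h/2+\gamma g)\ge h\theta_r/4$. Elsewhere it is zero. Starting from $s$, the expected discounted number of visits to $s$ is at least $1/(1-\gamma^2)\ge1/(2h)$. The gap is therefore at least $z_r\eta$.

**Step 3: The second moment.** The likelihood ratio up to time $t$ is
$$Z_\omega=\prod_{u\le t}\big(1+\theta_r\mathbf 1\{s_u=s\}\chi_j(b_{i,u})\big).$$
Given the past and $s_u$, the perturbations for distinct $\omega$ are centered and orthogonal. So $\mathbb E_0Z_\omega Z_{\omega'}=1$ for $\omega\ne\omega'$. Given the earlier rounds, $s_u=s$ has probability at most $1/k$. So $\mathbb E_0Z_\omega^2\le\exp(\theta_r^2ht/k)$.

Take $t_r=\lfloor kL_S/(2h\theta_r^2)\rfloor$, with no truncation. By (6),
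$$\frac\alpha{\bar r}\big(\mathbb E_0\bar Z_r^2-1\big)\le36\exp\big(\sqrt{L_S}-L_S/2\big)=o(1).$$
At time $t_{r-1}$ we have $\mathbb E_0Z_\omega^2\le e^{1/(2L_S)}$, so the total variation distance from $\mathbb P_0$ is $o(1)$. Lemma B.2 now gives the stated bound with $\zeta=z_r\eta$. ∎
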